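# THE SMALLEST RMSEA AMONG RECURSIVE PATH MODELS: ONE DEGREE OF FREEDOM AND A SQUARED-BASELINE BOUND

Claude

*Autonomous unpublished manuscript*

Minimizing the root-mean-square error of approximation (RMSEA) is regarded as a way to balance fit against complexity. We ask what this rule selects, and how small the winning value must be, when the candidates are all non-saturated recursive path models for $P$ observed variables. The errors are uncorrelated, the causal order is free, and the discrepancy is that of maximum likelihood. The minimum is always attained by a model with one degree of freedom, and for almost every population AIC, BIC, and the RMSEA select the same model in the limit. Our main result is that, for every positive definite covariance matrix, the smallest population RMSEA is at most $C(\varepsilon_0^2+1/P)$, where $\varepsilon_0$ is the RMSEA of the independence model and $C$ is a large absolute constant. No assumption on structure or conditioning is needed. An explicit construction shows that the exponent 2 cannot be increased. Over the populations with $\varepsilon_0\le b$, the worst case is determined up to a factor of order $\log^2(2+Pb^2)$ whenever $b\le P^{-1/4}$. Consequences for the two-stage RMSEA rule and for tests of fit are also given.

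Key words: structural equation modeling, root-mean-square error of approximation, model selection, specification search, partial correlation, strong faithfulness.

## 1. Introduction

Users of structural equation modeling (SEM) often fit several models to one covariance matrix and keep the model that does best on some criterion. The RMSEA (Browne & Cudeck, 1993; Steiger & Lind, 1980) is attractive for this purpose because it divides misfit by the degrees of freedom and so appears to reward parsimony. Preacher, Zhang, Kim, and Mels (2013) also used it in a two-stage rule (RMSEA-2S), which keeps the simplest model whose RMSEA does not exceed a cutoff.

Huang (2017) derived the large-sample behavior of these rules when all candidates may be wrong. AIC and BIC eventually select a model with the smallest population discrepancy, whereas the RMSEA selects one with the smallest population RMSEA. Huang concluded that the RMSEA can weigh fit against complexity even in the limit, and observed that the RMSEA-2S can reject every candidate. Whether either happens depends on the candidate set. We study the set that corresponds to an unrestricted specification search in path analysis: all recursive path models.

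Our first goal is to identify the limiting model. The likelihood of a recursive model factors into regressions (Wermuth, 1980), and the determinant of a correlation matrix factors into partial correlations (Kurowicka & Cooke, 2006). From these classical facts we deduce that the squared RMSEA of a path model is an average of squared RMSEAs of models with one degree of freedom. Hence the RMSEA, like AIC and BIC, prefers a model that is as complex as the candidate set permits.

Our second and main goal is to bound the winning value. This amounts to bounding the smallest absolute partial correlation, a quantity that also appears in the strong faithfulness assumption of causal discovery (Zhang & Spirtes, 2003) and in recent measures of its difficulty ("The Fisher Dimension," 2026). Uhler, Raskutti, Bühlmann, and Yu (2013) and Lin, Uhler, Sturmfels, and Bühlmann (2014) estimated the volume of the parameter values for which some partial correlation is small. In SEM, Preacher (2006) studied how well models fit randomly generated correlation matrices. These results concern typical populations. The best bound we know of that holds for *every* population comes from the determinant factorization: the smallest RMSEA is at most the baseline value $\varepsilon_0$. We prove that it is at most a constant times $\varepsilon_0^2+1/P$, however close to singular the population is.

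Our third goal is to decide whether the square is the correct order. This requires populations in which exponentially many partial correlations all stay away from zero although the average dependence is weak. We construct such populations and show that the bound is sharp, up to a logarithmic factor, for baseline values between $1/P$ and $P^{-1/4}$.

## 2. Notations and Settings

Let $Y=(Y_1,\dots,Y_P)^T$, $P\ge2$, have mean zero, positive definite covariance matrix $\Sigma$, and correlation matrix $R$. For a positive definite matrix $M$ and disjoint index sets $U$ and $J$, write
$$M_{U\cdot J}=M_{UU}-M_{UJ}M_{JJ}^{-1}M_{JU},$$
and denote the entries of this matrix by $M_{ij\cdot J}$. The partial correlations are $\rho_{ij\cdot J}=\Sigma_{ij\cdot J}/(\Sigma_{ii\cdot J}\Sigma_{jj\cdot J})^{1/2}$, where $J$ may be empty. We put
$$\mu(\Sigma)=\min\{|\rho_{ij\cdot J}|: i\ne j,\ i,j\notin J\}.$$
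Norms are Euclidean or spectral, and $M\preceq M'$ means that $M'-M$ is positive semidefinite.

**Definition 1.** A recursive path model $\alpha$ is given by an acyclic directed graph on $\{1,\dots,P\}$. Each variable is a linear function of its parents plus an error. The coefficients and the positive error variances are free, and the errors are uncorrelated. Graphs that generate the same covariance matrices count as one model.

The degrees of freedom $df(\alpha)$ equal the number of non-adjacent pairs. The candidate set $\mathcal A$ consists of all recursive path models with $df(\alpha)\ge1$; the RMSEA is undefined for the saturated model.

**Definition 2.** The population minimum discrepancy and the population RMSEA of $\alpha$ are
$$\mathcal D^*(\alpha)=\min_{\Omega\in\alpha}\left\{\operatorname{tr}(\Omega^{-1}\Sigma)-\log|\Omega^{-1}\Sigma|-P\right\},\qquad \varepsilon(\alpha)=\sqrt{\mathcal D^*(\alpha)/df(\alpha)}.\tag{1}$$

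Following Huang (2017), $\mathcal A_d$ and $\mathcal A_e$ denote the sets of minimizers of $\mathcal D^*$ and $\varepsilon$ over $\mathcal A$. We write $\varepsilon_{\min}=\min_{\alpha\in\mathcal A}\varepsilon(\alpha)$. The baseline model has no paths, and its RMSEA $\varepsilon_0$ satisfies
$$\varepsilon_0^2=\frac{-2\log|R|}{P(P-1)}.\tag{2}$$

**Definition 3.** For $b>0$, the worst-case winning value is
$$\Lambda_P(b)=\sup\{\varepsilon_{\min}:\ \Sigma\text{ is positive definite of order }P\text{ and }\varepsilon_0\le b\}.$$

Replacing $\Sigma$ in (1) by the sample covariance matrix $S_N$ gives $\hat{\mathcal D}(\alpha)$. AIC and BIC add to $\hat{\mathcal D}(\alpha)$ a penalty of $2/N$ and $(\log N)/N$ per parameter, respectively. The sample RMSEA is
$$RMSEA_N(\alpha)=\sqrt{\max\{\hat{\mathcal D}(\alpha)/df(\alpha)-1/N,\ 0\}}.$$
The RMSEA-2S with cutoff $c$ selects a model with the most degrees of freedom among those with $RMSEA_N(\alpha)\le c$. Statements about limits in $N$ use one condition.

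**Condition A.** $P$ and $\Sigma$ are fixed, and $S_N$ converges to $\Sigma$ in probability.

## 3. Main Results

We state four theorems here and prove them in the Appendix.

**Theorem 1.**

(1) *Let $\alpha\in\mathcal A$ have $k$ degrees of freedom. There are distinct models $\beta_1,\dots,\beta_k\in\mathcal A$, each containing $\alpha$ and having one degree of freedom, such that for every $\Sigma$*
$$\varepsilon(\alpha)^2=\frac1k\sum_{l=1}^k\varepsilon(\beta_l)^2.\tag{3}$$

(2) *For every $\Sigma$, the value $\varepsilon_{\min}$ is attained with one degree of freedom, $\varepsilon_{\min}^2=-\log(1-\mu(\Sigma)^2)$, and $\mathcal A_d\subset\mathcal A_e$.*

(3) *For all $\Sigma$ outside a Lebesgue null set, $\mathcal A_d=\mathcal A_e=\{\alpha^*\}$ with $df(\alpha^*)=1$. For such $\Sigma$, under Condition A, AIC, BIC, and the RMSEA each select $\alpha^*$ with probability tending to one.*

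Because (3) also holds for a nonsingular $S_N$, a model with one degree of freedom minimizes $RMSEA_N$ in every such sample. If a parsimonious path model has a strictly smaller RMSEA than all its rivals, then one of the models $\beta_l$ was left out of the comparison.

**Theorem 2.** *There is an absolute constant $C$ such that, for every positive definite $\Sigma$ and every integer $1\le k\le P(P-1)/2$, some $\alpha\in\mathcal A$ has*
$$df(\alpha)\ge k\qquad\text{and}\qquad\varepsilon(\alpha)\le C\left(\varepsilon_0^2+\frac kP\right).\tag{4}$$
*In particular, $\varepsilon_{\min}\le C(\varepsilon_0^2+1/P)$. One may take $C=5\times10^7$.*

Averaging, as in (3), gives only $\varepsilon_{\min}\le\varepsilon_0$. The improvement comes from cancellation. After suitable conditioning, every population contains a well-conditioned group of variables whose size $n$ is of order $\min(P,\varepsilon_0^{-2})$. Inside that group, some partial correlation either is already $O(1/n)$ or can be driven through zero in steps of size $O(1/n)$.

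**Theorem 3.** *Let $P\ge2$ and $b>0$. Then*

(1) $\Lambda_P(b)\ge\frac14\min(b,1/P)$;

(2) *if $b\le P^{-1/4}$, then $\Lambda_P(b)\ge10^{-5}\,b^2/\log^2(2+Pb^2)$;*

(3) $\Lambda_P(b)^2\ge-2\log\tanh\{\pi^2/(2b^2)\}$.

Part (2) is the substantial statement. With $b=P^{-1/4}$, it shows that the exponent 2 in Theorem 2 cannot be increased. Part (1), with $b=1/P$, shows that $1/P$ cannot be replaced by a term of smaller order. Together with Theorem 2 and $\varepsilon_{\min}\le\varepsilon_0$, the two parts give an absolute constant $C'>0$ such that
$$\frac{C'\min(b,\ b^2+1/P)}{\log^2(2+Pb^2)}\le\Lambda_P(b)\le C\min(b,\ b^2+1/P)\qquad(b\le P^{-1/4}).\tag{5}$$
Thus $\Lambda_P(b)$ has order $b$ for $b\le1/P$. It stays at order $1/P$ for $1/P\le b\le P^{-1/2}$. It then grows like $b^2$, up to the logarithmic factor, for $P^{-1/2}\le b\le P^{-1/4}$. The bound in Part (3) tends to infinity with $b$, so $\varepsilon_{\min}$ admits no bound in terms of $P$ alone.

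*Remark 1.* A normal distribution is $\lambda$-strong-faithful to a complete acyclic graph exactly when $\mu(\Sigma)>\lambda$. Since $\mu(\Sigma)\le\varepsilon_{\min}$, this is impossible for $\lambda\ge C(\varepsilon_0^2+1/P)$, even with deliberately chosen coefficients.

**Theorem 4.**

(1) *Assume Condition A, and let $k$ be as in Theorem 2. If $c>C(\varepsilon_0^2+k/P)$, then with probability tending to one the RMSEA-2S selects a model with at least $k$ degrees of freedom. On the other hand, for every $c$ and $P$ there is a population for which, with probability tending to one, it rejects all of $\mathcal A$.*

(2) *Consider $N$ independent normal observations and any test, of level $a$, of the hypothesis that some model in $\mathcal A$ is correct. If the smallest eigenvalue of $R$ is at least $\psi>0$, the power of the test at $\Sigma$ is at most*
$$a+\frac{C\sqrt N}{2P}\{1+4\log(1/\psi)\}.$$

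The eigenvalue assumption holds, for example, when each variable contains uncorrelated measurement error that accounts for a proportion of at least $\psi$ of its variance. In every such population, showing that all path models are wrong requires a sample size of order at least $P^2/\{1+\log(1/\psi)\}^2$. For fixed $\psi$, the bound $\varepsilon_{\min}\le\varepsilon_0$ would give only order $P$.

## 4. Numerical Illustrations

We consider two populations. All values are computed from closed formulas.

In Setting A, $P=3$, $\rho_{12}=.8$, $\rho_{13}=.1$, and $\rho_{23}=-.2$. Table 1 lists the ten candidates.

TABLE 1. All candidate models in Setting A.

| Model | $df$ | $\mathcal D^*$ | $\varepsilon$ | Compatible with the order 1, 2, 3 |
|---|---|---|---|---|
| $\rho_{12}=0$ | 1 | 1.022 | 1.011 | yes |
| $\rho_{13}=0$ | 1 | 0.010 | 0.100 | no |
| $\rho_{23}=0$ | 1 | 0.041 | 0.202 | no |
| $\rho_{12\cdot3}=0$ | 1 | 1.229 | 1.109 | no |
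| $\rho_{13\cdot2}=0$ | 1 | 0.218 | 0.467 | yes |
| $\rho_{23\cdot1}=0$ | 1 | 0.248 | 0.498 | yes |
| Only $1\to2$ | 2 | 0.258 | 0.360 | yes |
| Only $1\to3$ | 2 | 1.270 | 0.797 | yes |
| Only $2\to3$ | 2 | 1.239 | 0.787 | yes |
| Baseline | 3 | 1.280 | 0.653 | yes |

If the order 1, 2, 3 is imposed, the RMSEA prefers the model with the single path $1\to2$, while AIC and BIC converge to $\rho_{13\cdot2}=0$. This is the trade-off described by Huang (2017), and it shows that Theorem 1 needs a free order. The discrepancy of the preferred model splits as $0.258=0.010+0.248$. Once the order is free, the first summand belongs to a candidate, and all three criteria converge to $\rho_{13}=0$.

In Setting B, all correlations equal $.5$, so $|R|=(P+1)/2^P$ and $\mu(\Sigma)=1/P$. Table 2 shows that $\varepsilon_{\min}$ follows $\varepsilon_0^2+1/P$ and falls much faster than $\varepsilon_0$.

TABLE 2. Baseline and smallest RMSEA in Setting B.

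| $P$ | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|
| $\varepsilon_0$ | 0.409 | 0.317 | 0.239 | 0.158 | 0.114 |
| $\varepsilon_0^2+1/P$ | 0.367 | 0.201 | 0.107 | 0.045 | 0.023 |
| $\varepsilon_{\min}$ | 0.202 | 0.100 | 0.050 | 0.020 | 0.010 |

## 5. Discussion

In an unrestricted search over recursive path models, minimizing the RMSEA almost never yields parsimony in the limit. Parsimony has to come from a restricted candidate set or from a rule such as the RMSEA-2S. A small winning value also need not reflect any structure in the population, since a value of order $\varepsilon_0^2+1/P$ is always available.

The results have several limitations. The constant $C$ has not been optimized, and Theorem 2 should be read as a statement about orders of magnitude. With the present constant, it adds nothing to $\varepsilon_{\min}\le\varepsilon_0$ at the conventional cutoff of .05. Theorem 1 is proved only for the maximum likelihood discrepancy and for models without latent variables or correlated errors, although Theorem 2 remains valid for any candidate set that contains $\mathcal A$.

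Three questions remain open. We have not determined the order of $\Lambda_P(b)$ for $P^{-1/4}\ll b\ll1$. We do not know whether the logarithmic factor in (5) is necessary. We also do not know whether the term $k/P$ in (4) is optimal for large $k$.

## Appendix

The proofs rest on four lemmas. The first two are known and are proved for completeness.

**Lemma 1.** *Let $M$ be positive definite, and let $U,J,J'$ partition its index set, with $U\ne\emptyset$.*

(1) $(M_{U\cdot J})^{-1}=(M^{-1})_{U\cdot J'}$.

(2) *The eigenvalues of $M_{U\cdot J}$ lie between the smallest and largest eigenvalues of $M$.*

(3) *If $|U|\ge2$ and $D$ is nonsingular and diagonal, then $\mu(DMD)=\mu(M^{-1})=\mu(M)\le\mu(M_{U\cdot J})$.*

*Proof of Lemma 1.* By block inversion, both sides of (1) are the $U$ block of the inverse of the principal submatrix on $U\cup J$. Part (2) follows by applying $M_{U\cdot J}\preceq M_{UU}$ to $M$ and, through (1), to $M^{-1}$. For (3), rescaling preserves absolute partial correlations. By (1) with $|U|=2$, inversion only permutes them. Finally, every partial correlation of $M_{U\cdot J}$ is one of $M$. □

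The next lemma is a form of restricted invertibility. With a different constant, it is contained in Theorem 11 of Naor and Youssef (2017). The proof below uses the barrier method of Spielman and Srivastava (2012).

**Lemma 2.** *Let $M$ be positive definite of order $n$ with $\operatorname{tr}M^{-1}\le\phi$. Some principal submatrix of order $\lceil n/2\rceil$ has all eigenvalues at least $n/(2\phi)$.*

*Proof of Lemma 2.* We delete indices so that, after $t$ deletions, the remaining matrix $M_t$ makes $G=(M_t-t\phi^{-1}I)^{-1}$ positive definite with $\operatorname{tr}G\le\phi$. This holds for $t=0$.

Suppose that it holds for $t$ and that $M_t$ has order at least two. The eigenvalues $g_i$ of $G$ are smaller than $\phi$. Hence $H=(M_t-(t+1)\phi^{-1}I)^{-1}$ is positive definite, and its eigenvalues satisfy $h_i-g_i=g_ih_i/\phi$. It follows that
$$\operatorname{tr}G\operatorname{tr}H^2-\operatorname{tr}H\operatorname{tr}(GH)=\phi^{-1}\sum_{i<j}g_ig_j(h_i-h_j)^2\ge0.$$
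Therefore some index $l$ has
$$\frac{(H^2)_{ll}}{H_{ll}}\ge\frac{\operatorname{tr}H^2}{\operatorname{tr}H}\ge\frac{\operatorname{tr}(GH)}{\phi}=\operatorname{tr}H-\operatorname{tr}G.$$
Deleting $l$ from $H^{-1}$ lowers the trace of the inverse by exactly $(H^2)_{ll}/H_{ll}$, which completes the induction. At $t=\lfloor n/2\rfloor$, the inequality $G\preceq\phi I$ gives $M_t\succeq(t+1)\phi^{-1}I$, and $t+1\ge n/2$. □

**Lemma 3.** *If $G$ has order $n\ge2$ and $I\preceq G\preceq8I$, then $\mu(G)\le4\times10^5/n$.*

*Proof of Lemma 3.* We may assume that $n\ge4$ and $\mu(G)>0$. After deleting at most one index, the order is $2s+3$ with $s+1\ge n/4$. By Lemma 1, all partial covariance matrices of $G$ and of $8G^{-1}$ have eigenvalues in $[1,8]$. In particular, a partial correlation is no larger in absolute value than the corresponding partial covariance.

*Step 1: Choosing a pair.* Call a $3\times3$ positive definite matrix *balanced* if the product of its three upper off-diagonal entries is positive. If the product is negative, sign changes of the variables make all three entries negative, and the cofactor formula shows that the inverse is balanced.

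Consider all partitions $(U,J,J')$ with $|U|=3$ and $|J|=|J'|=s$. By Lemma 1(1), at least one of $G_{U\cdot J}$ and $(G^{-1})_{U\cdot J'}$ is balanced. Replacing $G$ by $8G^{-1}$ if necessary, we can therefore fix a conditioning set of size $s$ for which at least half of the triples among the other $s+3$ indices are balanced. Let $H$ be the partial covariance matrix of these $s+3$ indices.

Assign each balanced triple to one of its pairs $\{i,j\}$ with smallest $|H_{ij}|$. Some pair, say $\{1,2\}$, receives
$$t\ge\frac12\binom{s+3}{3}\Big/\binom{s+3}{2}=\frac{s+1}6\ge\frac n{24}$$
triples. Let $T$ be the set of their third indices. After sign changes,
$$r:=H_{12}>0,\qquad x_l:=H_{1l}\ge r,\qquad y_l:=H_{2l}\ge r\qquad(l\in T).$$
It suffices to prove $\mu(H)\le2^{14}/t$, because $24\cdot2^{14}<4\times10^5$. We may thus assume $r>2^{14}/t$.

*Step 2: Reversing the sign.* The columns of $H$ have norm at most 8, so $\sum_{l\in T}(x_l^2+y_l^2)\le128$. Hence at least $t/2$ indices in $T$ satisfy
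$$x_l^2+y_l^2\le256/t.\tag{6}$$
Put $\gamma=17/16$. Divide these indices into classes $T_u$, $u\in\mathbb Z$, according to $\gamma^u\le x_l/y_l<\gamma^{u+1}$. Let $\omega_u=\gamma^u$ for $u\ge0$ and $\omega_u=\gamma^{-u-1}$ for $u<0$. Then $x_ly_l\ge r^2\omega_u$ on $T_u$. Since $\sum_u\omega_u^{-1}=34$, we can fix $u$ with $|T_u|\omega_u\ge t/68$.

For $J\subset T_u$, we have $x_J=\gamma^u(y_J+e)$ with $\|e\|\le\|y_J\|/16$. Because $I/8\preceq H_{JJ}^{-1}\preceq I$,
$$x_J^TH_{JJ}^{-1}y_J\ge\gamma^u\left(\frac18-\frac1{16}\right)\|y_J\|^2\ge\frac1{17}\sum_{l\in J}x_ly_l.$$
If $|J|\ge|T_u|/2$, the right side is at least $r^2t/2312>r$. Thus
$$H_{12\cdot J}<0\qquad\text{whenever }J\subset T_u\text{ and }|J|\ge|T_u|/2.\tag{7}$$

*Step 3: Taking small steps.* Let $J\subset T_u$ with $|J|<|T_u|/2$, and put $F=T_u\setminus J$. Block inversion gives
$$(H_{1l\cdot J})_{l\in F}=H_{F\cdot J}\,(H_{T_uT_u}^{-1}x_{T_u})_F.$$
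This vector has norm at most $8\|x_{T_u}\|$, and the same argument applies to index 2 and $y$. By (6),
$$\sum_{l\in F}(H_{1l\cdot J}^2+H_{2l\cdot J}^2)\le2^{14}|T_u|/t.$$
Since $|F|>|T_u|/2$, some $l\in F$ contributes at most $2^{15}/t$ to this sum. For this $l$,
$$|H_{12\cdot J}-H_{12\cdot J\cup\{l\}}|=\frac{|H_{1l\cdot J}H_{2l\cdot J}|}{H_{ll\cdot J}}\le\frac{2^{14}}t.$$
Start from $J=\emptyset$ and add such indices until $|J|\ge|T_u|/2$. The partial covariance begins positive and, by (7), ends negative. Just before its first change of sign, it lies in $(0,2^{14}/t]$. □

The last lemma gives the construction for Theorem 3(2). The variables form clusters within which the effect of conditioning depends, up to a small error, only on how many variables are conditioned on. The clusters are coupled through Walsh functions, so that these effects oscillate and do not accumulate. The estimate (8) is a version of the classical logarithmic bound for Walsh partial sums (Fine, 1949).

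**Lemma 4.** *Let $n=2^\nu$ with $\nu\ge1$, and let $m\ge n$ be a power of two. There is a positive definite correlation matrix $R$ of order $P'=(m-1)n$ with*
$$-\log|R|\le7n\nu P'\qquad\text{and}\qquad\mu(R)\ge\frac1{40m\nu}.$$

*Proof of Lemma 4.*

*Step 1: Walsh vectors.* Let $\mathbb F$ be the field with $m$ elements, and let $\tau:\mathbb F\to\mathbb F_2^\nu$ be additive and onto. Identify $y\in\{0,\dots,n-1\}$ with its vector of binary digits. For $\theta\in\mathbb F$, define $w_\theta\in\mathbb R^n$ by $w_\theta(y)=(-1)^{\tau(\theta)\cdot y}$. Then $w_\theta(y)w_{\theta'}(y)=w_{\theta+\theta'}(y)$ and $\sum_\theta w_\theta w_\theta^T=mI$. Put
$$L(\theta)=1+\max_{0\le s\le n}\Big|\sum_{y<s}w_\theta(y)\Big|.$$
Suppose that the lowest nonzero digit of $\tau(\theta)$ is in position $e\in\{0,\dots,\nu-1\}$. Then $w_\theta$ sums to zero on each successive block of length $2^{e+1}$, so the maximum is at most $2^e$. There are $m/2^{e+1}$ such $\theta$. For the remaining $m/n$ elements, the maximum is $n$. With $\delta=1/(20m\nu)$, we obtain
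$$\delta\sum_{\theta\in\mathbb F}L(\theta)\le\delta m(2+\nu/2)\le\frac18.\tag{8}$$

*Step 2: The population.* Index the clusters by the nonzero elements of $\mathbb F$. Define a symmetric matrix $A$ with $n\times n$ blocks by
$$A_{a,a}=0,\qquad A_{a,c}=\delta\,w_{ac}w_{ac}^T\quad(a\ne c),$$
where $ac$ is the product in $\mathbb F$. For any vector $u=(u_a)$,
$$|u^TAu|\le\delta\sum_{a\ne c}(u_a^Tw_{ac})^2\le\delta m\|u\|^2,$$
so $\|A\|\le1/20$. Let $\xi=(\xi_a)$ have covariance matrix $I+A$. Put $\zeta=1/(64n^3)$ and $\varphi(z)=(1,z,\dots,z^{n-1})^T$. The observed variables in cluster $a$ are
$$\varphi(z)^T\xi_a,\qquad z\in\{\zeta/n,2\zeta/n,\dots,\zeta\}.$$
We call $z$ the node of the variable. Let $R$ be the correlation matrix of all the observed variables.

Each variance is at most 2, and $|I+A|\ge2^{-P'}$. The Vandermonde determinant of each cluster is at least $(\zeta/n)^{n(n-1)/2}$. Since $n/\zeta\le2^{10\nu}$,
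$$-\log|R|\le P'\{2\log2+(n-1)\log(n/\zeta)\}\le7n\nu P'.$$

*Step 3: The effect of conditioning.* Fix two observed variables $i,j$ and a conditioning set $J$ containing neither. In each cluster $c$, list first the $s_c$ members of $J$, then $i$ and $j$ if they belong to $c$, and then the rest.

For $0\le x<n$, let $f_{c,x}$ be the divided difference of $\varphi$ at the first $x+1$ nodes in this list. The vectors $f_{c,0},\dots,f_{c,x}$ span the same space as the values of $\varphi$ at these nodes. Coordinate $y$ of $f_{c,x}$ is 0 for $y<x$ and 1 for $y=x$. For $y>x$, it is the sum of all $\binom yx$ monomials of degree $y-x$ in the nodes, which is at most $(n\zeta)^{y-x}$. Bounding one superdiagonal at a time, we find that the matrix with rows $f_{c,x}^T$ is $I+E_c$, where
$$\|E_c\|\le2n\zeta=\frac1{32n^2}=:\eta.$$

Apply the Gram–Schmidt process to obtain orthonormal vectors $q_{c,0},\dots,q_{c,n-1}$. The Gram matrix of the $f_{c,x}$ is within $2\eta+\eta^2$ of $I$. Hence the projection of $f_{c,x}$ on the span of its predecessors has norm at most $(2\eta+\eta^2)/(1-\eta)\le3\eta$. The residual is within $4\eta$ of the $x$th coordinate vector, and $q_{c,x}$ is within $8\eta$ of it. Thus
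$$|q_{c,x}^Tw_\theta-w_\theta(x)|\le8\eta\sqrt n\le\frac1{4n}\le\frac18.\tag{9}$$
Let $\Pi_c=\sum_{x<s_c}q_{c,x}q_{c,x}^T$. By (9), each product $(q_{c,x}^Tw_\theta)(q_{c,x}^Tw_{\theta'})$ is within $1/n$ of $w_{\theta+\theta'}(x)$. Consequently,
$$|w_\theta^T\Pi_cw_{\theta'}|\le L(\theta+\theta').\tag{10}$$

*Step 4: Two variables in one cluster.* Suppose that $i,j$ belong to cluster $a$ and have nodes $z,z'$. Put $X=f_{a,s_a}^T\xi_a$ and $X'=f_{a,s_a+1}^T\xi_a$. Modulo the span of the variables in $J$, variable $i$ is a nonzero multiple of $X$. By the recursion for divided differences, variable $j$ is likewise a nonzero multiple of $X+(z'-z)X'$.

The covariance matrix of all the $f_{c,x}^T\xi_c$ has eigenvalues in $[1/2,2]$. By Lemma 1(2), the partial variances of $X$ and $X'$ given $J$ lie in this interval. Predicting $X$ by $X+(z'-z)X'$ shows that $1-\rho_{ij\cdot J}^2\le4\zeta^2$. Therefore $|\rho_{ij\cdot J}|\ge1/2$.

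*Step 5: Two variables in different clusters.* Suppose that $i,j$ belong to clusters $a\ne a'$. Let $u$ and $v$ be $q_{a,s_a}$ and $q_{a',s_{a'}}$, placed in their respective blocks and extended by zeros. Modulo the variables in $J$, the two variables are nonzero multiples of $u^T\xi$ and $v^T\xi$, both of which have variance one.

Let $\Pi$ be block diagonal with blocks $\Pi_c$. Since $u^Tv=0$ and $\Pi u=\Pi v=0$, the partial covariance of $u^T\xi$ and $v^T\xi$ given $J$ is
$$u^TAv-u^TA\Pi(I+\Pi A\Pi)^{-1}\Pi Av=\sum_{r=0}^\infty(-1)^ru^TA(\Pi A)^rv.\tag{11}$$
By (9), the term with $r=0$ has absolute value at least $(7/8)^2\delta$. For $r\ge1$, expanding in blocks and using (9) and (10) gives
$$|u^TA(\Pi A)^rv|\le\left(\frac98\right)^2\delta^{r+1}\sum_{c_1,\dots,c_r\ne0}\ \prod_{t=1}^rL(c_{t-1}c_t+c_tc_{t+1}),\tag{12}$$
where $c_0=a$ and $c_{r+1}=a'$.

We claim that each sequence of arguments $(\theta_1,\dots,\theta_r)$ of $L$ occurs at most $r$ times in this sum. Put $p_t=c_tc_{t+1}$ for $0\le t\le r$. As $\mathbb F$ has characteristic two, $p_t=p_0+\theta_1+\dots+\theta_t$. Given the $\theta_t$, the value $p_0$ therefore determines all the $c_t$. Moreover,
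$$a'\prod_{t\text{ even}}p_t=a\prod_{t\text{ odd}}p_t\quad(r\text{ odd}),\qquad \prod_{t\text{ even}}p_t=aa'\prod_{t\text{ odd}}p_t\quad(r\text{ even}).$$
The first is a polynomial equation in $p_0$ of degree exactly $(r+1)/2$, because $a\ne a'$. The second has degree exactly $r/2+1$. In either case there are at most $r$ roots, which proves the claim.

By (8), the right side of (12) is now at most $(9/8)^2\delta\,r8^{-r}$. Since $\sum_{r\ge1}r8^{-r}=8/49$, the absolute value of (11) is at least
$$\delta\left(\frac{49}{64}-\frac{81}{64}\cdot\frac8{49}\right)>\frac\delta2.$$
Both partial variances are at most one, so $|\rho_{ij\cdot J}|\ge\delta/2=1/(40m\nu)$. □

*Proof of Theorem 1.*

(1) Order the variables so that parents precede children. Let $pa(j)$ and $pr(j)$ be the parents and the predecessors of $j$. For coefficient vectors $B_j$ and error variances $v_j$, the discrepancy in Equation (1) equals
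$$\sum_j\left\{\log v_j+\operatorname{Var}(Y_j-B_j^TY_{pa(j)})/v_j\right\}-\log|\Sigma|-P.$$
Minimizing each term and using $|\Sigma|=\prod_j\Sigma_{jj\cdot pr(j)}$ gives
$$\mathcal D^*(\alpha)=\sum_j\log\frac{\Sigma_{jj\cdot pa(j)}}{\Sigma_{jj\cdot pr(j)}}.\tag{13}$$
Enlarge $pa(j)$ to $pr(j)$ one variable at a time. Adding $i$ to the current set $J$ multiplies the partial variance by $1-\rho_{ij\cdot J}^2$. Hence $\mathcal D^*(\alpha)$ is a sum of $k$ terms $-\log(1-\rho_{ij\cdot J}^2)$, one for each non-adjacent pair.

Given any $(i,j,J)$, order the variables as $J,i,j$, followed by the rest, and include every forward path except $i\to j$. By (13), this model has discrepancy $-\log(1-\rho_{ij\cdot J}^2)$. It has one degree of freedom and consists of the matrices with $\rho_{ij\cdot J}=0$. This proves (3). If $\Sigma\in\alpha$, all $k$ terms vanish, so each $\beta_l$ contains $\alpha$.

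For distinctness, consider two different triples. If their unordered pairs differ, take a correlation matrix whose only nonzero off-diagonal entry is at one of the pairs. If both have the pair $\{i,j\}$, choose $l$ in exactly one of the conditioning sets, and let $\rho_{il}=\rho_{jl}=1/2$ be the only nonzero correlations. In each case exactly one of the two partial correlations vanishes.

(2) The first two assertions follow from (3) and the models just constructed. They imply $\min_\alpha\mathcal D^*(\alpha)=\varepsilon_{\min}^2$. Since $\varepsilon(\alpha)^2\le\mathcal D^*(\alpha)$, we obtain $\mathcal A_d\subset\mathcal A_e$.

(3) The examples above show that the squared partial correlations are distinct rational functions of $\Sigma$. Outside a null set, their values are distinct. There is then a unique best model $\alpha^*$ with one degree of freedom. By (3), every model with $k\ge2$ has $\mathcal D^*(\alpha)\ge\varepsilon(\alpha)^2>\varepsilon_{\min}^2$. Under Condition A, AIC and BIC converge in probability to $\mathcal D^*$, and $RMSEA_N$ converges to $\varepsilon$. Since $\mathcal A$ is finite, the conclusion follows. □

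*Proof of Theorem 2.* Put $x=\varepsilon_0^2+k/P$. If $x>10^{-8}$, the baseline model suffices, because $\varepsilon_0\le\sqrt x\le10^4x$. Assume $x\le10^{-8}$, and define
$$\ell=-\frac{\log|R|}P=\frac{(P-1)\varepsilon_0^2}2,\qquad q=k+\lfloor6\ell\rfloor,\qquad n_0=\left\lfloor\frac P{2q}\right\rfloor.$$
Then $q\le3Px$ and $n_0\ge P/(4q)\ge1/(12x)$.

We first find $k$ weakly dependent groups. The argument adapts the conditioning device known as correlation rounding (Raghavendra & Tan, 2012). Let $h(s)$ be the average of $-\log R_{ii\cdot J}$ over all $(i,J)$ with $|J|=s$ and $i\notin J$. The function $h$ is nondecreasing, and $h(0)=0$. Averaging the factorization of $|R|$ over all orders gives $\sum_{s=0}^{P-1}h(s)=P\ell$. Hence $h(\lfloor P/2\rfloor)\le2\ell$.

Order the variables at random, and let $U_1,\dots,U_q$ be the first $q$ consecutive groups of size $n_0$. Write $V_t=U_1\cup\dots\cup U_{t-1}$. For $i\in U_t$, put
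$$v_i=\log\frac{R_{ii\cdot V_t}}{R_{ii\cdot V_t\cup(U_t\setminus\{i\})}}\ge0,$$
and let $\bar v_t$ be the mean of these values over $U_t$. Then
$$\mathbb E\sum_{t=1}^q\bar v_t=\sum_{t=1}^q\{h(tn_0-1)-h((t-1)n_0)\}\le h(qn_0)\le2\ell.$$
Fix an order with $\sum_t\bar v_t\le2\ell$. At most $\lfloor6\ell\rfloor$ groups have $\bar v_t>1/3$. Call the others good. There are at least $k$ good groups.

In a good group $U_t$, at least half of the indices have $v_i\le2/3$. Let $R_1$ be their partial correlation matrix given $V_t$. Dropping predictors cannot reduce a partial variance, so each diagonal entry of $R_1^{-1}$ is at most $e^{2/3}<2$. Lemma 2 gives a principal submatrix $R_2\succeq I/4$ of at least half the order.

Now apply Lemma 2 to $R_2^{-1}$, whose inverse has unit diagonal. We obtain a principal submatrix of $R_2^{-1}$ with eigenvalues in $[1/2,4]$ and order at least $n_0/8\ge1/(96x)\ge2$. Lemma 3 applies to twice this matrix. By Lemma 1(3),
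$$\mu(R_{U_t\cdot V_t})\le4\times10^5\cdot96x\le4\times10^7x\le0.4.$$

Thus each good group contains $i$, $j$, and a set $J$ with $|\rho_{ij\cdot V_t\cup J}|\le4\times10^7x$. Reorder the group so that it begins with $J,i,j$. This changes none of the sets $V_t$. Include all forward paths except the path $i\to j$ in each good group. The resulting model has at least $k$ degrees of freedom. By (13), its squared RMSEA is the average of the corresponding values $-\log(1-\rho_{ij\cdot V_t\cup J}^2)$. Since $-\log(1-\rho^2)\le1.21\rho^2$ for $|\rho|\le0.4$, its RMSEA is at most $5\times10^7x$. □

*Proof of Theorem 3.* We use $\varepsilon_{\min}\ge\mu(\Sigma)$, which follows from Theorem 1(2).

(1) Let all correlations equal $\rho=\min(b,1)/2$. Then $\rho_{ij\cdot J}=\rho/(1+|J|\rho)$. By (3), $\varepsilon_0^2\le-\log(1-\rho^2)\le b^2$. Also,
$$\mu(\Sigma)=\frac1{\rho^{-1}+P-2}\ge\frac14\min(b,1/P).$$

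(2) Put $K=Pb^2\le\sqrt P$. If $K<128$, Part (1) gives $\Lambda_P(b)\ge b^2/512$, which suffices. Otherwise, let $n=2^\nu\ge2$ be the largest power of two with $64n\nu\le K$. Then $256n\nu>K$, $\nu\le\log_2K$, and $n^2\le P$. Let $m$ be the smallest power of two with $(m-1)n\ge P$. Then $m\ge n$ and $mn<2P+2n\le3P$.

Keep any $P$ of the variables supplied by Lemma 4. Deleting variables cannot increase $-\log|R|$ or decrease $\mu$. By (2),
$$\varepsilon_0^2\le\frac{42n\nu}{P-1}\le\frac{64n\nu}P\le b^2,$$
while
$$\varepsilon_{\min}\ge\frac1{40m\nu}\ge\frac n{120P\nu}\ge\frac{b^2}{30720\,\nu^2}\ge\frac{10^{-5}b^2}{\log^2(2+K)}.$$

(3) Put $T=\pi^2/(2b^2)$, $u_i=(i-1)T/(P-1)$, and $x_i=e^{2u_i}$. The Cauchy matrix $\Sigma_{ij}=1/(x_i+x_j)$ is positive definite, being the Gram matrix of the functions $e^{-x_it}$ on $(0,\infty)$. The classical identity
$$\Sigma_{ij\cdot l}=\frac{x_i-x_l}{x_i+x_l}\cdot\frac{x_j-x_l}{x_j+x_l}\,\Sigma_{ij}$$
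shows that conditioning only rescales the remaining variables. Hence $|\rho_{ij\cdot J}|=1/\cosh(u_i-u_j)$ for every $J$.

The function $g(u)=-2\log\tanh u$ is decreasing on $(0,\infty)$ and has integral $\pi^2/4$. By Theorem 1 and its proof, $\varepsilon_{\min}^2=g(T)$ and
$$\varepsilon_0^2=\frac2{P(P-1)}\sum_{i<j}g(u_j-u_i)\le\frac2P\sum_{l\ge1}g\left(\frac{lT}{P-1}\right)\le\frac{\pi^2}{2T}=b^2.\qquad\square$$

*Proof of Theorem 4.*

(1) The model of Theorem 2 has $\varepsilon(\alpha)<c$, so it passes the first stage with probability tending to one. The selected model then has at least as many degrees of freedom. For the second assertion, Theorem 3(3) with $b$ large gives a population with $\varepsilon_{\min}>c$. All of the finitely many candidates then fail the first stage with probability tending to one.

(2) By Equation (2), $\varepsilon_0^2\le4\log(1/\psi)/P$. Let $\Sigma^*$ be the fitted matrix of a model with one degree of freedom that attains $\varepsilon_{\min}$. It satisfies the null hypothesis. The Kullback–Leibler divergence of the distribution of the sample under $\Sigma$ from that under $\Sigma^*$ is $N\varepsilon_{\min}^2/2$. By Pinsker's inequality, the two rejection probabilities differ by at most $\sqrt N\varepsilon_{\min}/2$. Theorem 2 completes the proof. □
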